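# Closed Testing Across Correlated Gaussian Streams: A Sharp Error Threshold at Correlation One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential closed testing when the intersection tests assume independent streams but the streams are correlated. Tests that multiply likelihood ratios can lose their level under any positive correlation. We show that the individual rejections issued by their closure are far more robust.

Consider unit-variance Gaussian streams, i.i.d. over rounds and tested against a common shift, whose null correlations are at most $\rho$. Close any symmetric, monotone tests that have level $\alpha$ for independent e-values. The family-wise error is then at most $C\alpha^\theta$ whenever $0<\theta\le1$ and $2\rho\theta<1$. The constant does not depend on the number of hypotheses, the horizon or the correlation matrix.

The exponent $\min\{1,1/(2\rho)\}$ is sharp for product closure and for both default elementary-symmetric-polynomial mixtures of Dubey and Huo. Their worst error over all Gaussian correlation matrices is therefore $\alpha^{1/2+o(1)}$. At Ville's threshold, the geometric default has level $\alpha$ for all small $\alpha$, simultaneously for all family sizes, if and only if $\rho<1/2$. For a fixed all-null family we also find the exact leading constant, allowing non-Gaussian dependence under moment and nondegeneracy conditions.

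## 1. Introduction

Streams monitored in one study are often correlated. Treatment arms share a control group, and competing models are scored on the same items. An analyst who pools evidence as though the streams were independent needs to know which conclusions survive.

Dubey and Huo (2026) pool the marginal likelihood ratios $L_{k,t}$ of $K$ streams as follows. The intersection $H_S$ of $m=|S|$ null hypotheses is tested with

$$
E_{S,t}=\sum_{l=1}^m w_l^{(m)}\,e_l\bigl(\{L_{k,t}\}_{k\in S}\bigr),\qquad w_l^{(m)}=\beta_l^{(m)}\Big/\binom ml, \tag{1}
$$

where $e_l$ is the elementary symmetric polynomial of degree $l$ and $\beta^{(m)}$ is a prior on the number of false hypotheses. A set is marked permanently when its statistic reaches Ville's threshold $1/\alpha$. The hypothesis $H_k$ is rejected when all sets containing $k$ carry marks. They call this *PEM closure*.

Their error guarantee assumes independence, and their Appendix J shows that positive Gaussian correlation invalidates the terms of degree two and higher. This defeats the usual proof for closed testing, which uses only the intersection of all true nulls. A false rejection, however, must clear many other intersections too. We ask whether the closed procedure can remain valid after its intersection tests have failed.

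In the Gaussian model the answer changes at correlation one half. The main results are as follows.

1. **A dimension-free error bound.** For every closure of symmetric, monotone tests valid for independent e-values, the family-wise error rate (FWER) is $O(\alpha)$ if the null correlations are at most $\rho<1/2$. For $\rho\ge1/2$ it is at most $\alpha^{1/(2\rho)-o(1)}$ (Theorem 3.2).

2. **Sharpness.** These exponents are attained by PEM closure with either default prior and by product closure (Theorem 3.3).

3. **Validity without adjustment.** With the geometric prior and $\rho<1/2$, the worst FWER is asymptotic to the error of a single stream tested alone. It is thus below $\alpha$ for small $\alpha$. For $\rho\ge1/2$ it is not even $O(\alpha)$ (Theorem 3.4).

4. **Fixed families.** For a fixed all-null family satisfying moment and nondegeneracy conditions, we compute the limit of $\mathrm{FWER}/\alpha$ without assuming normality (Theorem 3.5).

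Section 2 gives the model and earlier work, Section 3 states and interprets the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2. Problem formulation

### 2.1 Streams and their dependence

The streams may depend on one another within a round, but rounds are independent. The vectors $(X_{k,s})_{k\le K}$, $s\ge1$, are i.i.d., and stream $k$ has density $f_0$ when $H_k$ is true. For an alternative density $f_A$, put

$$
r_{k,s}=\frac{f_A(X_{k,s})}{f_0(X_{k,s})},\qquad L_{k,t}=\prod_{s\le t}r_{k,s},\qquad Z_{k,t}=\log L_{k,t}.
$$

We abbreviate $r_{k,1}$ to $r_k$. Both $D=\mathrm{KL}(f_A\|f_0)$ and $\mathrm{KL}(f_0\|f_A)$ are finite and positive.

**Assumption 2.1 (Gaussian nulls with correlation at most $\rho$).** Fix $\mu>0$ and $\rho\in[0,1]$. The densities are $f_0=\mathcal N(0,1)$ and $f_A=\mathcal N(\mu,1)$. The true-null coordinates are jointly Gaussian, with correlation matrix $R$ satisfying $R_{jk}\le\rho$ for $j\ne k$.

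The matrix may be singular and may have negative entries. The streams of false hypotheses are unrestricted.

The benchmark for error is a single null stream. If $\log r_1$ is nonlattice, the Cramér–Lundberg estimate (Siegmund, 1985, Chapter VIII) gives a constant $\nu\in(0,1)$ such that

$$
\psi(y):=\mathbb P_{f_0}\Bigl(\sup_tL_{1,t}\ge y\Bigr)\sim\frac\nu y\qquad(y\to\infty). \tag{2}
$$

For the Gaussian shift $\mu=0.5$, $\nu\approx0.75$.

### 2.2 Procedures and error criterion

Our upper bound uses only three properties of the intersection tests.

**Definition 2.2.** An *independence-based closure* at level $\alpha$ is specified by Borel sets $\mathcal R_m\subseteq[0,\infty)^m$, $m\ge1$, such that:

- $\mathcal R_m$ is permutation invariant;
- $\mathcal R_m$ is increasing;
- $\mathbb P\{(E_1,\dots,E_m)\in\mathcal R_m\}\le\alpha$ whenever the $E_j$ are independent and nonnegative with means at most one.

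A set $S$ is marked permanently at the first round $1\le t\le N$ with $(L_{j,t})_{j\in S}\in\mathcal R_{|S|}$. The hypothesis $H_k$ is rejected once every $S\ni k$ is marked.

By Markov's inequality, PEM closure with any prior is of this form. Its threshold is always $1/\alpha$ in this paper. The two default priors are the *geometric* prior, with $w_l^{(m)}=\gamma_m^l$ and $\gamma_m=2^{1/m}-1$, and the *level-uniform* prior $\beta_l^{(m)}=1/m$. *Product closure* has $\beta_m^{(m)}=1$.

A prior has *unbounded degree* if

$$
\underline\beta_l:=\inf_{m\ge l}\ \sum_{i\ge l}\beta_i^{(m)}>0\qquad\text{for every }l .
$$

The three priors above qualify, with $\underline\beta_l$ at least $((\log2)/l)^l$, $1/l$ and $1$, respectively.

For a given procedure and fixed $\mu$, let $W(\alpha,\rho)$ be the supremum of the probability of rejecting a true null. The supremum is over all $K$, all horizons $N\le\infty$, all sets of true nulls and all laws satisfying Assumption 2.1.

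### 2.3 Existing approaches and the remaining question

Existing guarantees for closed testing with e-values rest on valid intersection tests (Marcus, Peritz and Gabriel, 1976). Averaging is valid under every dependence, and its closure is $e$-Holm (Vovk and Wang, 2021; Hartog and Lei, 2025). Weighted averages, allowing weight on the constant one, are the only admissible merges with that property (Wang, 2025).

Products remain valid under suitable negative dependence (Chi, Ramdas and Wang, 2022). The SymPol test of Ming et al. (2026), which also satisfies Definition 2.2, is valid when each e-value has conditional mean at most one given the others. Neither condition covers positively correlated Gaussian likelihood ratios.

A separate literature studies $p$-value procedures under Gaussian correlation. Dey (2022) finds limits of the FWER of stepwise procedures as $K\to\infty$. Lei (2026) and Lyu and Wang (2026) study the Benjamini–Hochberg procedure in the worst case over correlation matrices. We pose a worst-case question of the same kind for a sequential closed test.

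The two immediate bounds do not answer it. Singleton tests give $\mathrm{FWER}\le K\alpha$, which is useless for large families. The closure principle bounds the FWER by the size of the true-null intersection test, and that size can be very large.

Indeed, for $m$ null streams with common correlation $\rho>0$, the process $(\prod_jL_{j,t})^{1/(1+(m-1)\rho)}$ is itself a Gaussian likelihood-ratio martingale. By (2), whenever $\beta_m^{(m)}>0$ the statistic (1) crosses $1/\alpha$ with probability at least a constant times

$$
\alpha^{1/(1+(m-1)\rho)} .
$$

For a prior of unbounded degree, the worst size over $m$ is therefore $\alpha^{o(1)}$. Table 1 contrasts this with the error of the closure.

**Table 1.** Error of geometric PEM as $\alpha\downarrow0$, with unlimited horizon.

| | $0<\rho<1/2$ | $\rho=1/2$ | $1/2<\rho<1$ |
|---|---|---|---|
| Intersection test, worst case | $\alpha^{o(1)}$ | $\alpha^{o(1)}$ | $\alpha^{o(1)}$ |
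| Closure, $K$ equicorrelated nulls, $K$ fixed | $\sim\nu K\gamma_K\,\alpha$ | $\sim\nu\alpha\sum_{m\le K}\gamma_m$ | $\sim\nu K\alpha$ |
| **Closure, worst case** | $\sim\nu\alpha$ | $\alpha^{1-o(1)}$, not $O(\alpha)$ | $\alpha^{1/(2\rho)+o(1)}$ |

## 3. Theoretical guarantees

### 3.1 Family-wise error under correlation

Every independence-based closure contains a Bonferroni correction for the streams that never look promising. Call stream $j$ a *blocker* if $L_{j,t}\le1/2$ for all $1\le t\le N$, and let $B$ be the number of blockers.

**Lemma 3.1 (Implicit correction).** Let $\alpha<1/4$. If an independence-based closure rejects $H_k$, then $L_{k,t}\ge(1+B)/(4\alpha)$ for some $1\le t\le N$.

This is a pathwise statement. Its prototype is the explicit $e$-Holm cutoff of Hartog and Lei (2025, Theorem 4.2). The difficulty under correlation is that a large $L_{k,t}$ and a small $B$ tend to occur together. The next theorem bounds that effect.

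**Theorem 3.2 (Dimension-free bound).** Fix $\mu>0$, $\rho\in[0,1]$ and $\theta\in(0,1]$ with $2\rho\theta<1$. There is a finite $C=C(\mu,\rho,\theta)$ such that every independence-based closure satisfies

$$
W(\alpha,\rho)\le C\alpha^\theta\qquad(0<\alpha<1).
$$

The proofs of the lemma and the theorem are in Appendix B.

A change of measure explains the condition on $\theta$. Tilting the null law by $L_{k,t}^\theta$ gives $Z_{j,t}$ the drift $\mu^2(\theta R_{jk}-1/2)$. When $2\rho\theta<1$, the other streams still drift downward and continue to block. Most of the proof is devoted to avoiding a union bound over the identity of $k$.

### 3.2 Sharpness of the exponent

Priors of unbounded degree attain the exponent in Theorem 3.2.

**Theorem 3.3 (Worst-case exponent).** For PEM closure with a prior of unbounded degree, every $\mu>0$ and every $\rho\in(0,1]$,

$$
\lim_{\alpha\downarrow0}\frac{\log W(\alpha,\rho)}{\log\alpha}=\min\Bigl\{1,\frac1{2\rho}\Bigr\}.
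$$

The proof is in Appendix C.

For $1/2<\rho<1$, the exponent is attained by about $\alpha^{-1/(8(1-\rho))}$ equicorrelated streams examined at a single round. The common factor lifts the weakest stream above likelihood ratio one, while the strongest reaches $1/\alpha$. Thus general correlation matrices, continuous monitoring and permanent marks cost nothing further in the exponent.

### 3.3 Validity of the geometric default

Below correlation one half, the geometric prior needs no adjustment at small levels.

**Theorem 3.4 (Validity threshold).** Fix $\mu>0$ and use geometric PEM closure. Then

$$
\lim_{\alpha\downarrow0}\frac{W(\alpha,\rho)}{\alpha}=\begin{cases}\nu,&0\le\rho<1/2,\\ \infty,&1/2\le\rho\le1.\end{cases}
$$

In particular, for $\rho<1/2$ there is $\alpha_0(\mu,\rho)>0$ such that the procedure controls FWER strongly at each level $\alpha\le\alpha_0$, for all $K$, all horizons and all laws satisfying Assumption 2.1.

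The proof is in Appendix C.

The gain from pooling is retained. If all hypotheses in a fixed family follow the alternative, the strong law gives every nonsingleton intersection a log-growth rate of at least $2D$, whatever the dependence. The argument of Dubey and Huo (2026, Proposition 4.16) therefore still applies: almost surely, for small $\alpha$, each hypothesis is rejected as soon as its own likelihood ratio reaches $1/\alpha$.

### 3.4 Fixed families and the critical correlation

In a fixed family, the error depends on which streams rise along with a stream that makes a large excursion. This does not require normality. Define the *cross-drifts*

$$
d_{kj}=\mathbb E[r_k\log r_j].
$$

Let $\xi^{(k)}$ be a centered Gaussian vector whose covariance is that of $(\log r_j)_{j\le K}$ under the law $r_k\,d\mathbb P$. Put

$$
M_k=1+\#\{j:d_{kj}<0\}+\#\{j:d_{kj}=0,\ \xi_j^{(k)}<0\}.
$$

**Theorem 3.5 (Leading constant).** Fix $K$ null streams with any within-round dependence. Assume that $\log r_1$ is nonlattice, that $\mathbb E[r_k\log^2r_j]<\infty$ for all $j,k$, and that $\mathbb P(r_j\ne r_k)>0$ for $j\ne k$. Run PEM closure with unlimited horizon and positive weights, with $w_1^{(m)}$ nonincreasing in $m$. Then

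$$
\lim_{\alpha\downarrow0}\frac{\mathrm{FWER}}\alpha=\nu\sum_{k=1}^K\mathbb E\bigl[w_1^{(M_k)}\bigr].
$$

**Corollary 3.6 (Equicorrelation).** For such weights and Gaussian null streams with common correlation $\rho\in[0,1)$, the limit is

$$
\nu Kw_1^{(K)}\quad(\rho<\tfrac12),\qquad \nu\sum_{m=1}^Kw_1^{(m)}\quad(\rho=\tfrac12),\qquad \nu K\quad(\rho>\tfrac12).
$$

Both proofs are in Appendix D.

Above one half, the closure has the same leading error as testing with no multiplicity correction. At one half the prior matters: the sum grows like $(\log2)\log K$ for the geometric prior and stays below $\pi^2/6$ for the level-uniform prior. For the geometric prior with $K=10$, the three limits are about $0.72\nu$, $2.48\nu$ and $10\nu$.

## 4. Discussion

The critical correlation occurs in a standard design. Equal-variance Gaussian arms compared with an equally sized shared control have correlation exactly $1/2$ (Dunnett, 1955). A control arm $\lambda$ times as large gives correlation $1/(1+\lambda)$. Any fixed $\lambda>1$ therefore places the standardized comparisons on the valid side of Theorem 3.4. This protection concerns individual rejections, and the raw intersection marks remain unreliable.

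The dimension-free bound needs more than Gaussian margins and small correlations. Suppose that each round, with probability $\epsilon$, gives all streams the same standard normal value, and otherwise gives them independent ones. The correlation is $\epsilon$. Use the level-uniform prior, and choose $m_0$ so that $2^m/m\ge1/\alpha$ for all $m\ge m_0$.

A common first round with $r_1\ge2$ marks every set of size at least $m_0$. After an independent second round, some $L_{k,2}$ exceeds $m_0^2/\alpha$ with probability tending to one as $K\to\infty$, and this marks the remaining sets containing $k$. The worst FWER is thus at least $\epsilon(1-\epsilon)\mathbb P(r_1\ge2)$, however small $\alpha$ is.

Three matters are not settled here. The proofs give no numerically useful $C$ or $\alpha_0$, so they do not certify a particular level such as $0.05$. They do not cover boundaries lowered by horizon calibration. Finally, the subpolynomial factor in $W(\alpha,\rho)$ for $\rho\ge1/2$ is unknown.

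## Appendix A. Three Gaussian estimates

Upper bounds on $W$ reduce to the all-null case with a finite horizon. Rejecting a true null $H_k$ requires marks on all sets of true nulls containing $k$, so the closure restricted to the true nulls also rejects it. The case $N=\infty$ follows by monotone convergence. We make both reductions and impose Assumption 2.1.

Write $X_{j,s}=\langle u_j,G_s\rangle$, where the $G_s$ are independent standard Gaussian vectors and $\langle u_j,u_k\rangle=R_{jk}$. Put $Y_{j,t}=\sum_{s\le t}X_{j,s}$, so that $Z_{j,t}=\mu Y_{j,t}-\mu^2t/2$. For every nonempty set $J$ of streams,

$$
\Bigl\||J|^{-1}\sum_{j\in J}u_j\Bigr\|^2\le\rho+\frac1{|J|}. \tag{3}
$$

We use two standard facts about a standard Gaussian vector $G$ (Ledoux, 2001):

- **Concentration.** If $f$ is $\ell$-Lipschitz, then $\mathbb Ee^{f(G)}\le e^{\mathbb Ef(G)+\ell^2/2}$. Hence a deviation of $b$ from the mean, in a given direction, has probability at most $e^{-b^2/(2\ell^2)}$.
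- **Isoperimetry.** If $\mathbb P(G\in\mathcal T)\ge1/2$, then $\mathbb P(\operatorname{dist}(G,\mathcal T)>d)\le e^{-d^2/2}$.

Ville's inequality for the martingale $e^{2\eta Y_{j,t}-2\eta^2t}$ gives

$$
\mathbb P(\exists t:\ Y_{j,t}>b+\eta t)\le e^{-2\eta b}\qquad(b,\eta>0). \tag{4}
$$

Order statistics across streams are listed in decreasing order. For $g\sim\mathcal N(0,R)$, each $g_{(l)}$ is a 1-Lipschitz function of the underlying standard Gaussian vector. For integers $i\ge1$, define

$$
n_i=\#\{l\le K:\ \mathbb Eg_{(l)}\ge i\}.
$$

This sequence is nonincreasing and eventually zero.

### A.1 Exchanging a tilt for a shift

An exponential tilt with small directional derivatives can raise the data only slightly. The argument uses Föllmer's drift, as in Lehec (2013) and Eldan (2018).

**Lemma A.1.** Let $X$ be a matrix with finitely many independent $\mathcal N(0,R)$ columns, let $J$ be a set of rows, and let $c\ge0$. Let $f$ be Lipschitz. Suppose that for $j\in J$ and $h\ge0$, adding $hR_{\cdot j}$ to any one column raises $f$ by at most $ch$. Then every bounded, nonnegative, nondecreasing Borel function $\phi$ of the rows in $J$ satisfies

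$$
\mathbb E[e^{f(X)}\phi(X)]\le\mathbb E[e^{f(X)}]\;\mathbb E[\phi(X+c)],
$$

where $c$ is added to every entry.

*Proof.* Regard $f$ as a function of $G=(G_s)$, and write $G=\Xi_1$ for a Brownian motion $\Xi$. Put $\Psi(z,w)=\mathbb Ee^{f(w+\Xi_1-\Xi_z)}$ and $H_z=\nabla\log\Psi(z,\Xi_z)$. This drift is bounded because $f$ is Lipschitz. By Itô's formula, $e^{f(G)}/\mathbb Ee^{f(G)}$ is the stochastic exponential of $\int_0^1H\cdot d\Xi$.

Under the law with this density, Girsanov's theorem gives $G=G'+\int_0^1H_z\,dz$ with $G'$ standard Gaussian. Adding $hu_j$ to $G_s$ adds $hR_{\cdot j}$ to column $s$ of $X$. For $j\in J$ it therefore multiplies $\Psi$ by at most $e^{ch}$. Hence the $s$th block of $H_z$ has inner product at most $c$ with $u_j$. Thus $X_{j,s}\le\langle u_j,G'_s\rangle+c$ for $j\in J$, and monotonicity of $\phi$ finishes the proof. ∎

### A.2 The largest increments of one round

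The top $n$ observations in a round are, on average, not much larger than the $n$th.

**Lemma A.2.** Let $i\ge0$, $n>n_{i+1}$ and $\Gamma=n^{-1}\sum_{l\le n\wedge K}e^{\mu g_{(l)}}$. Then $\mathbb E\Gamma\le C(\mu)e^{\mu i}$.

*Proof.* If $n>K$, then $\mathbb E\Gamma\le e^{\mu^2/2}$. Suppose $n\le K$ and fix $h\ge0$. If $g_k>g_{(n)}^++2h$, then $g'=g-hR_{\cdot k}$ satisfies $g'_k>(g'_{(n)})^+$, since no coordinate moves by more than $h$. The Gaussian shift formula gives

$$
\mathbb P(g_k>g_{(n)}^++2h)\le\mathbb E\bigl[e^{-hg_k-h^2/2};\ g_k>g_{(n)}^+\bigr]\le e^{-h^2/2}\,\mathbb P(g_k>g_{(n)}).
$$

The sum over $k$ is at most $ne^{-h^2/2}$. Therefore

$$
\mathbb E\,\frac1n\sum_{l\le n}e^{2\mu(g_{(l)}-g_{(n)}^+)^+}\le1+\int_0^\infty4\mu e^{4\mu h-h^2/2}\,dh .
$$

Since $\mathbb Eg_{(n)}<i+1$, concentration gives $\mathbb Ee^{2\mu g_{(n)}^+}\le1+e^{2\mu(i+1)+2\mu^2}$. The Cauchy–Schwarz inequality combines the two bounds. ∎

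### A.3 A widely spread family has many low paths

If many streams are typically $i$ standard deviations above zero, it is very unlikely that only a few stay low throughout.

**Lemma A.3.** Fix $\delta,a>0$, $\bar\rho>\rho$ and $0<\theta'<1/(2\bar\rho)$. Let $B^+$ count the streams with $Y_{j,t}\le\delta t-a$ for all $1\le t\le N$. There is $C_1$, depending only on these parameters and $\rho$, such that

$$
\mathbb P\bigl(B^+<n_i/2-C_1i^2\bigr)\le C_1e^{-\theta'i^2}\qquad(i\ge1).
$$

*Proof.* By enlarging $C_1$ we may assume that $i$ is large. We may also assume $n_i\ge1$. Put $\eta=\delta/2$, $b=i^{3/4}$ and $d=i-2b-a>0$.

*A small set of profiles.* Let $\mathcal V$ consist of the nonincreasing vectors $v\in\{0,\eta,2\eta,\dots\}^N$ with $\|v\|\le d$. Each is determined by the multiplicities of its nonzero entries. For every $\lambda>0$,

$$
|\mathcal V|\le e^{\lambda i^2/\eta^2}\prod_{l\ge1}(1-e^{-\lambda l^2})^{-1}\le\exp\bigl(\lambda i^2/\eta^2+C_0\lambda^{-1/2}\bigr),
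$$

where $C_0=-\int_0^\infty\log(1-e^{-z^2})\,dz<\infty$. Taking $\lambda=i^{-4/3}$ gives $\log|\mathcal V|=O(i^{2/3})$, uniformly in $N$.

*A typical set.* Let $\mathcal T$ be the closed set of arrays $G$ such that, for each $v\in\mathcal V$, at least $n_i/2$ streams satisfy

$$
Y_{j,t}\le\eta t-a-\sum_{s\le t}v_s\qquad(1\le t\le N). \tag{5}
$$

We claim that $\mathbb P(\mathcal T)\ge1/2$.

Fix $v$, and form $\tilde v$ by adding $a+b$ to its first entry. Then $\|\tilde v\|\le i-b$. Put

$$
q=\tilde v/\|\tilde v\|,\qquad g_j=\sum_sq_sX_{j,s},\qquad X^\perp_{j,s}=X_{j,s}-q_sg_j .
$$

The vector $g$ has law $\mathcal N(0,R)$ and is independent of $X^\perp$. By symmetry and concentration, with probability at least $1-e^{-b^2/2}$ its $n_i$ smallest coordinates are all at most $-(i-b)$. The corresponding streams then satisfy $X_{j,s}\le X^\perp_{j,s}-\tilde v_s$ for every $s$.

Call $j$ *bad* if $\sum_{s\le t}X^\perp_{j,s}>b+\eta t$ for some $t$. On the independent event $g_j\ge0$ we have $X_{j,s}\ge X^\perp_{j,s}$ for every $s$. So (4) shows that $j$ is bad with probability at most $2e^{-2\eta b}$.

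Conditionally on $g$, Markov's inequality shows that at least half of the $n_i$ selected streams are not bad, except with probability $4e^{-2\eta b}$. These streams satisfy (5). Hence

$$
\mathbb P(\mathcal T^c)\le|\mathcal V|\bigl(e^{-b^2/2}+4e^{-2\eta b}\bigr)\le1/2
$$

for large $i$.

*Perturbations of the typical set.* Suppose $G=G'+H$ with $G'\in\mathcal T$ and $\sum_s\|H_s\|^2\le d^2/\bar\rho$. Round each number $\sqrt{\bar\rho}\,\|H_s\|$ down to a multiple of $\eta$, and sort the results in decreasing order. This gives some $v\in\mathcal V$.

Call $j$ *exceptional* if $\langle u_j,H_s\rangle>\sqrt{\bar\rho}\,\|H_s\|$ at some round with $\|H_s\|>\eta$. There are at most $i^2/(\bar\rho\eta^2)$ such rounds. By (3), each contributes fewer than $1/(\bar\rho-\rho)$ exceptional streams. Every other stream satisfies

$$
\sum_{s\le t}\langle u_j,H_s\rangle\le\sum_{s\le t}\max\{\eta,\sqrt{\bar\rho}\,\|H_s\|\}\le\eta t+\sum_{s\le t}v_s .
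$$

Combining this with (5) for $G'$ gives $B^+(G)\ge n_i/2-C_1i^2$ for a suitable $C_1$.

By isoperimetry, such a decomposition of $G$ exists except with probability $e^{-d^2/(2\bar\rho)}$. This is at most $e^{-\theta'i^2}$ for large $i$. ∎

## Appendix B. Proof of the dimension-free bound

### B.1 Proof of Lemma 3.1

Let $S$ consist of $k$ and all blockers, and put $m=|S|$. Let $y=L_{k,t}$ at the round when $S$ is marked, and put $y'=\max(y,m)$. Symmetry and monotonicity give $(y',\frac12,\dots,\frac12)\in\mathcal R_m$.

Take $m$ independent variables, each equal to $y'$ with probability $1/(2y')$ and to $1/2$ otherwise. Their means are at most one, and the vector lies in $\mathcal R_m$ whenever some coordinate equals $y'$. Therefore

$$
\alpha\ge1-e^{-m/(2y')}\ge\frac m{4y'}.
$$

Thus $y'\ge m/(4\alpha)>m$, which forces $y=y'$. In particular $k$ is not a blocker, so $m=1+B$. ∎

### B.2 A maximal inequality with a random correction

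We now bound the event supplied by Lemma 3.1. Fix $\theta\in(0,1]$ with $2\rho\theta<1$. Choose $\bar\rho>\rho$ and $\theta'$ with $\theta<\theta'<1/(2\bar\rho)$, and an integer $n_*\ge\max\{4,1/(\bar\rho-\rho)\}$. Put

$$
c=\theta\bar\rho\mu,\qquad\delta=\mu/2-c>0,\qquad a=\mu+(\log2)/\mu .
$$

For $y>0$, let $\mathcal E_y$ be the event that $L_{k,t}\ge y(1+B)$ for some $k$ and some $1\le t\le N$. For $A>\mu$, let $V_A$ count the streams with $Z_{j,t}>\mu(A-\delta t/2)$ for some $t\le N$.

**Proposition B.1.**

(a) $\mathbb P(\mathcal E_y)\le C(\mu,\rho,\theta)\,y^{-\theta}$.

(b) For each $\epsilon>0$, $\mathbb P(\mathcal E_y,\ V_A>1+\epsilon K)\le\chi(A)\,y^{-\theta}$. Here the function $\chi$ depends only on $(\mu,\rho,\theta,\epsilon)$, and $\chi(A)\to0$ as $A\to\infty$.

*Proof.* **Step 1: choosing a scale.** Take $C_1$ from Lemma A.3 and put $C_2=C_1+n_*$. On each path, let $i\ge0$ be the least integer with $B\ge n_{i+1}/4-C_2(i+1)^2$. Then

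$$
n_{i+1}+n_*\le5C_2(i+1)^2(1+B).
$$

If $i\ge1$, minimality places the path in $\mathcal B_i=\{B<n_i/4-C_2i^2\}$. Let $\mathcal B_0$ be the whole space, and put $y_i=y/(5C_2(i+1)^2)$. It follows that

$$
\mathcal E_y\subseteq\bigcup_{i\ge0}\Bigl(\mathcal B_i\cap\Bigl\{\max_{k,\,1\le t\le N}L_{k,t}\ge y_i(n_{i+1}+n_*)\Bigr\}\Bigr). \tag{6}
$$

Fix $i$ and write $n=n_{i+1}+n_*$.

**Step 2: the leader's last entry into the top $n$.** Let $\mathrm{Top}_t$ be the set of the $n\wedge K$ streams with the largest likelihood ratios at round $t$, with ties broken by index. On the $i$th event in (6), the first-ranked stream $k$ at some round $T$ has $L_{k,T}\ge y_in$.

If $K\ge n$, let $\tau$ be the last time in $\{0,\dots,T-1\}$ with $L_{k,\tau}\le L_{(n),\tau}$. Time zero always qualifies. Let $U_t$ be the geometric mean of $L_{(l),t}$ over $n_{i+1}<l\le n$. If $K<n$, set $\tau=0$ and $U_0=1$. In both cases,

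$$
L_{k,\tau}\le U_\tau\qquad\text{and}\qquad k\in\mathrm{Top}_{\tau+1}.
$$

Fix an integer $p\ge4$. Divide $\mathrm{Top}_{\tau+1}$, in order of index, into at most $p$ nonempty pieces of prescribed sizes at most $\lceil(n\wedge K)/p\rceil$. For a piece $\Pi$, define

$$
\Gamma=\frac1n\sum_{l\le n\wedge K}e^{\mu X_{(l),\tau+1}},\qquad
\Lambda_t=\frac{\sum_{j\in\Pi}L_{j,t}/L_{j,\tau}}{\sum_{j\in\Pi}r_{j,\tau+1}}\quad(t\ge\tau+1).
$$

For the piece containing $k$ we have $L_{k,T}\le nU_\tau\Gamma\Lambda_T$, and hence $U_\tau\Gamma\Lambda_T\ge y_i$.

We take a union bound over the value of $\tau$ and the label of the piece. From now on both are deterministic, and $\Pi$ is determined by the first $\tau+1$ rounds. Let $\sigma$ be the first $t\ge\tau+1$ with $U_\tau\Gamma\Lambda_t\ge y_i$, capped at $N$. By Markov's inequality, the corresponding term of the union bound is at most

$$
y_i^{-\theta}\,\mathbb E\bigl[(U_\tau\Gamma\Lambda_\sigma)^\theta\mathbf 1_{\mathcal B_i}\bigr]. \tag{7}
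$$

**Step 3: separating the leader from the blockers.** For $i\ge1$, define two indicators of the data array:

- $\phi$ indicates that fewer than $n_i/4-C_2i^2$ streams outside $\Pi$ are blockers;
- $\phi'$ indicates that fewer than $n_i/2-C_1i^2$ streams in all are blockers.

For $i=0$, take $\phi=\phi'=1$. With $\Pi$ held fixed, both are nondecreasing in the data. Since $|\Pi|\le n_{i+1}/4+n_*$, we have $\mathbf 1_{\mathcal B_i}\le\phi\le\phi'$ on every array. We apply Lemma A.1 backward in time.

*Rounds $s=N,\dots,\tau+2$.* Condition on the earlier rounds, which determine $\Pi$ and the event $\{\sigma\ge s\}$. Round $s$ contributes to $\Lambda_\sigma^\theta$ either the factor one or the factor

$$
e^f=\Bigl(\sum_{l\in\Pi}\pi_lr_{l,s}\Bigr)^\theta,
$$

where $\pi$ is a probability vector determined by the past. Its mean is at most one by Jensen's inequality. For $j\notin\Pi$, adding $hR_{\cdot j}$ to round $s$ raises $f$ by at most $\theta\mu\rho h\le ch$.

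After the later rounds have been treated and integrated out, $\phi$ has become a nondecreasing function of the entries of round $s$ outside $\Pi$. Lemma A.1 therefore lets us delete the factor and add $c$ to round $s$ inside $\phi$. When all these rounds are done, replace $\phi$ by $\phi'$, which does not involve $\Pi$.

*Round $\tau+1$.* Adding $hR_{\cdot j}$ raises $\theta\log\Gamma$ by at most $\mu h$, for every $j$. Lemma A.1 replaces $\Gamma^\theta$ by its mean and adds $\mu$ to this round.

*Rounds $1,\dots,\tau$.* Adding $hR_{\cdot j}$ to one round raises $Y_{j,\tau}$ by $h$ and every other $Y_{l,\tau}$ by at most $\rho h$. An average of $n_*$ order statistics therefore rises by at most $(\rho+1/n_*)h\le\bar\rho h$. So $\theta\log U_\tau$ rises by at most $ch$. Lemma A.1 replaces $U_\tau^\theta$ by its mean and adds $c$ to each of these rounds.

Altogether, each $Y_{j,t}$ has been raised by at most $ct+\mu$. By the choice of $\delta$ and $a$, every stream counted by $B^+$ is a blocker in the shifted array. Lemma A.3 now bounds (7) by

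$$
C\,y_i^{-\theta}\;\mathbb EU_\tau^\theta\;\mathbb E\Gamma^\theta\;e^{-\theta'i^2}. \tag{8}
$$

**Step 4: summation.** Suppose $K\ge n$. The average of $g_{(l)}$ over $n_{i+1}<l\le n$ has mean less than $i+1$. As a function of the underlying standard Gaussian vector it is continuous and piecewise linear, and by (3) its gradients have squared norm at most $\bar\rho$. Concentration and $\theta\bar\rho<1/2$ give

$$
\begin{aligned}
\mathbb EU_\tau^\theta&\le\exp\Bigl\{\theta\mu\sqrt\tau\,(i+1)-\frac{\theta\mu^2\tau}2+\frac{\theta^2\bar\rho\mu^2\tau}2\Bigr\}\\
&\le\exp\Bigl\{\theta(i+1)^2-\theta\Bigl(\frac{\mu\sqrt\tau}2-i-1\Bigr)^2\Bigr\}.
\end{aligned}
$$

The sum over $\tau\ge0$ is at most $C(i+1)e^{\theta(i+1)^2}$. This bound also covers $K<n$, where only $\tau=0$ occurs.

Lemma A.2 and Jensen's inequality give $\mathbb E\Gamma^\theta\le Ce^{\mu i}$. Summing (8) over $\tau$, the pieces and $i$, we obtain

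$$
\mathbb P(\mathcal E_y)\le Cp\,y^{-\theta}\sum_{i\ge0}(i+1)^3e^{\theta(i+1)^2+\mu i}\,e^{-\theta'i^2}. \tag{9}
$$

The series converges because $\theta<\theta'$. Taking $p=4$ proves (a).

**Step 5: proof of (b).** Take $p=\max\{4,\lceil2/\epsilon\rceil\}$, so that $|\Pi|<1+\epsilon K/2$. If $V_A>1+\epsilon K$, then more than $\epsilon K/2$ streams outside $\Pi$ cross the line defining $V_A$. Repeat Step 3 with $\phi$ the indicator of this event, and with $\phi'$ the indicator that more than $\epsilon K/2$ streams in all cross.

A crossing in the shifted array requires $Y_{j,t}>A-\mu+\delta t/2$ for some $t$. By (4) and Markov's inequality, $\phi'$ has mean at most $2\epsilon^{-1}e^{-\delta(A-\mu)}$ on that array.

For the event in (b), the factor $e^{-\theta'i^2}$ in (9) can therefore be replaced by

$$
\min\{e^{-\theta'i^2},\ 2\epsilon^{-1}e^{-\delta(A-\mu)}\}.
$$

The resulting series tends to zero as $A\to\infty$, by dominated convergence. ∎

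### B.3 Proof of Theorem 3.2

For $\alpha<1/4$, Lemma 3.1 shows that any rejection implies $\mathcal E_{1/(4\alpha)}$, and Proposition B.1(a) gives the bound. Larger $\alpha$ are covered by taking $C\ge4$. ∎

## Appendix C. Proofs of sharpness and geometric validity

### C.1 Proof of Theorem 3.3

Theorem 3.2 gives the upper bound on $W$. A single stream gives $W(\alpha,\rho)\ge\psi(1/\alpha)\sim\nu\alpha$, which settles $\rho\le1/2$. Since $W$ is nondecreasing in $\rho$, it remains to prove the lower bound for $1/2<\rho<1$.

Fix $\epsilon>0$ and put

$$
x=\log(1/\alpha),\quad\kappa=\frac1{8(1-\rho)},\quad K=\lfloor e^{\kappa x}\rfloor,\quad t=\lceil x/\mu^2\rceil,\quad v=\mu^2t .
$$

For equicorrelated null streams,

$$
Z_{j,t}=\sqrt{\rho v}\,\zeta_0+\sqrt{(1-\rho)v}\,\zeta_j-v/2,
$$

with independent standard normal $\zeta_0,\dots,\zeta_K$. The maximum and minimum over $j$ of the middle term are $\pm x/2+o_p(x)$.

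The event $\sqrt{\rho v}\,\zeta_0\ge(1+2\epsilon)x$ has probability $\alpha^{(1+2\epsilon)^2/(2\rho)+o(1)}$. Conditionally on it, with probability tending to one,

$$
\min_jL_{j,t}\ge e^{\epsilon x}\qquad\text{and}\qquad L_{k,t}\ge e^{(1+\epsilon)x}\ \text{ for some }k .
$$

On this event, take $S\ni k$ with $|S|=m$. Keeping only the monomials that contain $k$ gives

$$
E_{S,t}\ge\frac{L_{k,t}}m\sum_l\beta_l^{(m)}e^{\epsilon x(l-1)} .
$$

Fix $l_0$ with $\epsilon(l_0-1)\ge\kappa$. The right side is at least $\underline\beta_{l_0}L_{k,t}$ if $m\ge l_0$, and at least $L_{k,t}/l_0$ otherwise. Both exceed $e^x$ for large $x$, so $H_k$ is rejected. Letting $\epsilon\downarrow0$ completes the proof. ∎

### C.2 Proof of Theorem 3.4

For $\rho\ge1/2$, Corollary 3.6, whose proof does not use this theorem, gives

$$
\liminf_{\alpha\downarrow0}W(\alpha,\rho)/\alpha\ge\nu\sum_{m\le K}\gamma_m\qquad\text{for every }K .
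$$

These sums diverge because $\gamma_m\ge(\log2)/m$.

Let $\rho<1/2$. A single stream gives the lower bound $\nu$. For the upper bound, make the reductions of Appendix A and take $\theta=1$ in Appendix B. Fix $\epsilon\in(0,1)$ and choose $A$ with $4\chi(A)\le\epsilon$. By Lemma 3.1 and Proposition B.1(b), rejections on $\{V_A>1+\epsilon K\}$ have probability at most $\epsilon\alpha$.

Now suppose that $V_A\le1+\epsilon K$ and $H_k$ is rejected. Put $\ell_t=e^{\mu(A-\delta t/2)}$. For small $\alpha$, stream $k$ is counted by $V_A$, because its singleton is marked. Let $S$ consist of $k$ and all streams not counted by $V_A$. Then $m=|S|\ge(1-\epsilon)K$.

The geometric mixture factorizes, and $\gamma_m\le1/m$, so

$$
1+E_{S,t}=\prod_{j\in S}(1+\gamma_mL_{j,t})\le(1+L_{k,t}/m)\,e^{\ell_t}.
$$

Since $S$ is marked, for small $\alpha$ there is a round $t$ with

$$
L_{k,t}\ge(1-\epsilon)K\bigl(e^{-\ell_t}/\alpha-1\bigr).
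$$

Choose $t_1$ with $\ell_{t_1}\le\epsilon$, and take a union bound over $k$. Rounds $t<t_1$ contribute $O(\alpha^2)$, since $\mathbb EL_{k,t}^2=e^{\mu^2t}$. By (2), rounds $t\ge t_1$ contribute at most

$$
K\psi\bigl((1-\epsilon)K(e^{-\epsilon}/\alpha-1)\bigr)=(1+o(1))\frac{\nu e^\epsilon}{1-\epsilon}\,\alpha .
$$

Both estimates are uniform in $K$, $N$ and $R$. Hence $\limsup W/\alpha\le\epsilon+\nu e^\epsilon/(1-\epsilon)$, and we let $\epsilon\downarrow0$. The final assertion follows from $\nu<1$. ∎

## Appendix D. Proofs for fixed families

### D.1 Proof of Theorem 3.5

We describe the other streams during a large excursion of stream $k$. Put $x=\log(1/\alpha)$ and $T=\inf\{t:Z_{k,t}\ge x\}$. Let $Q$ make the rounds i.i.d. with law $r_k\,d\mathbb P$. Under $Q$, each $Z_j$ is a random walk with drift $d_{kj}$ and finite, positive increment variance. We have $d_{kk}=D$, and strict Jensen's inequality gives $d_{kj}<D$ for $j\ne k$.

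Let $\tilde Q$ follow $Q$ through round $T$ and $\mathbb P$ afterward. Its density is $L_{k,T}\mathbf 1\{T<\infty\}$, so

$$
\mathbb P(\mathcal A,\ T<\infty)\le\alpha\,\tilde Q(\mathcal A)\qquad\text{for every event }\mathcal A. \tag{10}
$$

Put

$$
t_0=\lfloor x/D-x^{3/4}\rfloor,\qquad J=\{j\ne k:Z_{j,t_0}<0\},\qquad w=w_1^{(1+|J|)} .
$$

The following statements hold with $\tilde Q$-probability tending to one.

1. For $t\le t_0$, we have $Z_{k,t}\le x-Dx^{3/4}/2$ and $Z_{j,t}\le x^{2/3}$ for all $j\in J$.
2. For $j\in J$, we have $Z_{j,t}\le-x^{2/5}$ for all $t\ge t_0$. For $j\notin J\cup\{k\}$, we have $Z_{j,t}\ge x^{2/5}$ for $t_0\le t\le T+x^{1/4}$.
3. We have $Z_{k,t}<x$ for all $t>T+x^{1/4}$, and $\sup_tZ_{j,t}<x$ for all $j\ne k$.

To verify these, first work under $Q$. By Kolmogorov's inequality, the centered walks are uniformly $O_p(\sqrt x)$ through round $2x/D$. With probability tending to one, $J$ therefore contains every stream of negative drift and none of positive drift, statement 1 holds, and $t_0<T\le t_0+2x^{3/4}$. Also $\max_{t\le T}Z_{j,t}\le d_{kj}^+x/D+o_p(x)$.

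By the central limit theorem, $|Z_{j,t_0}|\ge2x^{2/5}$ with probability tending to one. The centered fluctuations between $t_0$ and $T$ are only $O_p(x^{3/8})$. The overshoot $Z_{k,T}-x$ is $O_p(1)$ by renewal theory.

After $T$, every walk has the same finite negative drift under $\tilde Q$. Its largest subsequent rise is $O_p(1)$, its last time above any fixed level relative to its position at $T$ is $T+O_p(1)$, and its movement over $x^{1/4}$ rounds is $O_p(x^{1/4})$. Statements 2 and 3 follow.

Fix $\epsilon\in(0,1)$. For large $x$, on the event that $T<\infty$ and statements 1–3 hold, we claim that

$$
\sup_{t>t_0}L_{k,t}\ge\frac1{\alpha w}\ \Longrightarrow\ H_k\text{ is rejected}\ \Longrightarrow\ \sup_{t>t_0}L_{k,t}\ge\frac{1-\epsilon}{\alpha w}. \tag{11}
$$

For the first implication, $w\le1$ and statement 3 place the crossing at a round $t\in[T,T+x^{1/4}]$. Take $S\ni k$. If $S\subseteq J\cup\{k\}$, then $E_{S,t}\ge wL_{k,t}\ge1/\alpha$. Otherwise statement 2 gives $E_{S,t}\ge w_2^{(|S|)}e^{x^{2/5}}/\alpha\ge1/\alpha$.

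For the second implication, consider $S=J\cup\{k\}$. Through round $t_0$,

$$
E_{S,t}\le\exp\bigl(x-Dx^{3/4}/2+Kx^{2/3}\bigr)<1/\alpha .
$$

Afterward, $E_{S,t}\le(w+e^{-x^{2/5}})L_{k,t}+1$. Since $S$ must be marked, (11) follows.

Let $\mathcal G$ be the event in statement 1, which is determined by round $t_0$. For fixed $\lambda>0$, the Markov property, a change of measure and (2) give

$$
\mathbb P\Bigl(\mathcal G,\ \sup_{t>t_0}L_{k,t}\ge\frac\lambda{\alpha w}\Bigr)
=\mathbb E_Q\Bigl[\frac{\mathbf 1_{\mathcal G}}{L_{k,t_0}}\,\psi\Bigl(\frac\lambda{\alpha wL_{k,t_0}}\Bigr)\Bigr]
\sim\frac{\nu\alpha}\lambda\,\mathbb E_Q[w\mathbf 1_{\mathcal G}].
$$

Here the argument of $\psi$ tends to infinity uniformly on $\mathcal G$. By the multivariate central limit theorem, $1+|J|$ converges in law under $Q$ to $M_k$.

The first two events in (11) each imply $T<\infty$. By (10), failure of statements 1–3 therefore contributes only $o(\alpha)$ to their probabilities. Letting $\epsilon\downarrow0$ yields

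$$
\mathbb P(H_k\text{ is rejected})\sim\nu\alpha\,\mathbb E\bigl[w_1^{(M_k)}\bigr].
$$

Rejecting both $H_k$ and another hypothesis violates statement 3, so it has probability $o(\alpha)$. Summing over $k$ proves the theorem. ∎

### D.2 Proof of Corollary 3.6

Tilting by $r_k$ shifts the mean of $X_{j,1}$ to $\mu R_{jk}$ and leaves the covariance unchanged. Thus $d_{kj}=\mu^2(\rho-1/2)$ for $j\ne k$. This gives $M_k=K$ when $\rho<1/2$ and $M_k=1$ when $\rho>1/2$.

At $\rho=1/2$, the variables $\xi_j^{(k)}$, $j\ne k$, are proportional to $\zeta_j-\zeta_0$ for independent standard normals. Then $M_k$ is the rank of $\zeta_0$ among $K$ i.i.d. continuous variables, so it is uniform on $\{1,\dots,K\}$. Substituting in Theorem 3.5 gives the three limits. ∎
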